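# Better than Exchangeable: Uniform Efficiency Dominance with Tilted External Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that augment a randomized trial with external controls are often guaranteed to be as efficient as the trial-only estimator. Such guarantees usually hold at each fixed distribution and fail under local misspecification. We ask when the guarantee can hold uniformly, with no condition on the outcome models. Suppose that the concept shift is a known exponential tilt $\theta$, and that the covariate shift is known only up to an $L^2$ error $\epsilon_N\gg N^{-1/2}$. We show that a uniformly dominant estimator can gain efficiency if and only if $\epsilon_N=O(|\theta|^{1/2}N^{-1/4})$. Exchangeable controls therefore give no gain, while shifted controls do. Below the threshold, an explicit estimator dominates the trial-only estimator asymptotically under all symmetric monotone losses at once. With accurate working models it removes $G/2$ from the mean squared error, where $G$ has a closed form and, for binary outcomes, equals the classical semiparametric gain. A matching local minimax bound shows that $G/2$ is optimal.

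## 1 Introduction

Randomized controlled trials (RCTs) give valid treatment comparisons, but their control arms are often small. External controls (ECs) can add precision, provided that their relation to the trial controls is understood. The usual assumption is exchangeability given covariates (Li et al., 2023). Shan et al. (2026) replace it with explicit models for the covariate shift and the concept shift, and their main numerical example is an exponential tilt with a known parameter.

To guard against wrong models, Shan et al. shrink their augmented estimator toward the trial-only estimator. At every fixed distribution, the result has no larger asymptotic variance than the trial-only estimator. They also note that a misspecification of order $N^{-1/2}$ escapes the shrinkage and causes bias. Knowing the tilt does not remove this difficulty. A tilted density must be normalized at every covariate value, and the normalizer depends on the unknown outcome distribution. The shift model thus contains an outcome model.

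We ask *which shifts allow efficiency dominance to hold uniformly, whatever the outcome distribution, and how much can then be gained.* Exchangeability might be expected to be the most favorable case. We find that it is the least favorable. Under a nonzero tilt there is a calibration equation whose bias has a known sign, however wrong the normalizer is. An error in the covariate shift can reverse that sign only by a second-order amount. Under exchangeability the same error acts at first order.

Our contributions are as follows.

- We construct an estimator that is uniformly no worse than the trial-only estimator, for arbitrary outcome working models, and strictly better when they are accurate (Theorem 1).
- We prove that every estimator with this guarantee must correct the trial-only estimator in one direction only, and that ours is locally minimax among them (Theorem 2). We also find the optimal one-sided confidence limits (Corollary 1).
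- We determine how well the shift must be known for any such gain to exist (Theorems 1 and 3). The covariate shift is needed to order $|\theta|^{1/2}N^{-1/4}$, and uncertainty about the tilt larger than $N^{-1/2}$ destroys the gain.

All proofs are in the appendices.

## 2 Preliminary

We follow the notation of Shan et al. (2026). The data are $N$ independent copies of $(X,R,T,Y)$. Here $X\in\mathbb R^p$ contains the covariates, $R=1$ for the RCT and $R=0$ for the ECs, $T$ is the treatment, and $Y\in[0,1]$ is the outcome. Put
$$\kappa=\mathrm{pr}(R=1),\qquad k(x)=\mathrm{pr}(R=1\mid x),\qquad \mu_t(x)=E(Y\mid x,T=t,R=1).$$
The estimand is $\tau=E\{\mu_1(X)-\mu_0(X)\mid R=1\}$. Let $p(\cdot\mid x)$ and $q(\cdot\mid x)$ be the outcome laws of the trial controls and the ECs, with conditional expectations $E_p$ and $E_q$.

The analyst has working functions $\mu_0^\circ,\mu_1^\circ\in[0,1]$ and $k^\circ\in[\eta,1-\eta]$, for a fixed small $\eta>0$. All working functions may depend on $N$. They are nonrandom, or are fitted on an independent sample on which we condition. We write $\|\cdot\|$ for the $L^2$ norm.

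**Assumption 1.** The law of the data belongs to the class $\mathcal P_N$ defined by three conditions.

1. $\mathrm{pr}(T=1\mid X,R)=\pi R$ for a known $\pi\in(0,1)$, and $E[RT\{Y-\mu_1(X)\}^2]>\eta$.
2. For a known $\theta=\theta_N$,
$$\frac{dq}{dp}(y\mid x)=b(x,y)=\frac{e^{\theta y}}{c(x)},\qquad c(x)=E_p(e^{\theta Y}).\tag{1}$$
3. $\|k-k^\circ\|\le\epsilon_N$.

**Assumption 2.** $\theta_N\ge0$ converges to a finite limit, $\epsilon_N\to0$, and $\sqrt N\epsilon_N\to\infty$.

A negative tilt is handled by replacing $Y$ with $1-Y$. The case $\theta=0$ is exchangeability. The condition on $\epsilon_N$ describes a covariate shift learned at a nonparametric rate. Nothing is assumed about $p$ or the normalizer $c$. The results depend on the index
$$\zeta_N=\sqrt N\,\epsilon_N^2/\theta_N,$$
with $\zeta_N=\infty$ when $\theta_N=0$.

The trial-only estimator $\tilde\tau$ is the average, over the $n$ trial participants, of
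$$\Upsilon=\frac T\pi\{Y-\mu_1^\circ(X)\}-\frac{1-T}{1-\pi}\{Y-\mu_0^\circ(X)\}+\mu_1^\circ(X)-\mu_0^\circ(X).$$
Set $\tilde\tau=0$ if $n=0$. Its influence function is $\psi^\circ=R(\Upsilon-\tau)/\kappa$. When $\mu_t^\circ=\mu_t$, this is the trial-only efficient influence function $\tilde\psi$, whose variance is $\tilde B$.

A *loss* is a continuous even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$ and has polynomial growth. Write $\mathcal R_\ell(\check\tau,P)=E_P\,\ell[\sqrt N\{\check\tau-\tau(P)\}]$.

**Definition 1.** An estimator $\check\tau$ is *safe for $\ell$* if
$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_N}\{\mathcal R_\ell(\check\tau,P)-\mathcal R_\ell(\tilde\tau,P)\}\le0 .$$
It is *safe* if it is safe for every loss.

Safety is required over all of $\mathcal P_N$. Gains are measured at laws where the trial-only benchmark is already efficient.

**Assumption 3.** The reference laws $P_N\in\mathcal P_N$ depend on $N$ only through $\theta_N$. Under them, $X$ is nonatomic, $k$ is bounded away from 0 and 1, and $\mathrm{var}_p(Y\mid x)$ is bounded away from 0. Moreover, $\|k-k^\circ\|\le\epsilon_N/2$ and $\|\mu_t^\circ-\mu_t\|\to0$ for $t=0,1$.

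## 3 Exploitation of the Tilt through a Signed Calibration Equation

Let $\theta>0$. Take two more working functions: a normalizer $c^\circ\in[1,e^\theta]$ and a weight $\lambda^\circ\ge0$ that is bounded uniformly in $N$. With $b^\circ=e^{\theta Y}/c^\circ(X)$, define
$$w^\circ=\frac{R(1-T)}{(1-\pi)k^\circ(X)}(b^\circ-1)+\frac{1-R}{1-k^\circ(X)}\Big(\frac1{b^\circ}-1\Big),\qquad h^\circ=\frac{\lambda^\circ(X)}{\theta}\,w^\circ .\tag{2}$$
The variable $h^\circ$ is bounded uniformly in $N$, even if $\theta_N\to0$.

A wrong normalizer multiplies the mean of $b^\circ$ by some factor $r$ and the mean of $1/b^\circ$ by $1/r$. Since $r+1/r\ge2$, the resulting bias has a known sign. This needs only the inequality
$$E_p(e^{\theta Y})\,E_q(e^{-\theta Y})\ge1\quad\text{for all }x,\tag{3}$$
which is an equality under (1). Let $\mathcal P_N^+\supset\mathcal P_N$ be the class obtained by replacing (1) with (3). It contains every $q$ that is stochastically smaller than the tilted law. In particular, it contains all tilts $\vartheta(x)\le\theta$.

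**Lemma 1.** *For every law in $\mathcal P_N^+$ and every $c^\circ$,*
$$E(h^\circ)\ge-\Lambda_N,\qquad \Lambda_N=\frac{\epsilon_N^2}{\theta}\,\sup_x\frac{\lambda^\circ(x)}{[k^\circ(x)\{1-k^\circ(x)\}]^2}.$$

The bound is quadratic in the error of $k^\circ$ and does not involve the error of $c^\circ$. It satisfies $\sqrt N\Lambda_N=O(\zeta_N)$. By comparison, the bias of a doubly robust score is a product of two errors, and it is of order $\epsilon_N$ when the outcome model is wrong.

We next choose the weight. At a reference law, let $w$ be $w^\circ$ evaluated at the true $k$ and $c$, and define
$$\delta(x)=E_q(Y)-E_p(Y),\qquad v(x)=\frac{E_p\{(b-1)^2\}}{(1-\pi)k(x)}+\frac{E_q\{(1/b-1)^2\}}{1-k(x)},$$
$$\lambda=\frac{\theta\,\delta}{\kappa(1-\pi)v},\qquad h=\frac{\lambda w}{\theta},\qquad G_N=\frac{1}{\kappa^2(1-\pi)^2}E\Big\{\frac{\delta(X)^2}{v(X)}\Big\}.\tag{4}$$
The two numerators in $v$ are the chi-squared divergences between $p$ and $q$.

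For comparison, let $\rho(x,y)=\mathrm{pr}(R=1\mid x,y,T=0)$. Shan et al. (2026, Proposition 1) show that a completely known concept shift contributes the gain
$$\mathcal V_\rho=\frac{E[(1-T)\{Y-\mu_0(X)\}^2\rho(1-\rho)]}{\kappa^2(1-\pi)^2}.$$

**Proposition 1.** *Let Assumptions 1–3 hold with $\theta_N>0$.*

1. *$E(h^2)=G_N$ and $E\{(\tilde\psi+h)^2\}=\tilde B-G_N$. Moreover, $G_N\to G$ for some $G\in(0,\tilde B)$.*
2. *$G_N\le\mathcal V_\rho$. If $\theta_N\to0$, then $G$ equals the value of $\mathcal V_\rho$ under exchangeability.*
3. *For binary $Y$, $\tilde B-G_N$ is the semiparametric efficiency bound when $\theta$ is known and $k$ and $p$ are unrestricted.*

## 4 Proposed Estimator with Uniform Efficiency Dominance

Let $\bar h$ and $\hat V$ be the sample mean and variance of the $h_i^\circ$. Let $\hat C$ be their sample covariance with $\hat\psi_i=(N/n)R_i(\Upsilon_i-\tilde\tau)$. Let $\hat\beta$ be $-\hat C/\hat V$ truncated to $[0,1]$, and zero if undefined. We propose
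$$\hat\tau=\tilde\tau+\hat\beta\,\min(\bar h+\Lambda_N,\,0).\tag{5}$$

By Lemma 1, $\bar h+\Lambda_N$ has a nonnegative mean. A negative value must therefore be sampling noise, and (5) removes the part of the trial's error that this noise predicts. A positive value may be bias, and it is ignored. If $\zeta_N\to0$, replacing $\Lambda_N$ by zero changes nothing at first order, so no numerical value of $\epsilon_N$ is needed.

To describe the gain, let
$$U\sim\mathcal N(0,\sigma^2),\qquad H\sim\mathcal N(0,G),\qquad \sigma^2=\tilde B-G,$$
be independent. The limit of $\sqrt N(\tilde\tau-\tau)$ is $Z=U-H$. Write $H_+=\max(H,0)$. Define neighborhoods of the reference law by
$$\mathcal N_N(r)=\Big\{P\in\mathcal P_N:\ \Big\|\frac{dP}{dP_N}-1\Big\|_\infty\le r,\ \ \|c_P-c\|_\infty^2\le \frac{r\theta_N}{\sqrt N}\Big\},$$
where $c_P$ and $c$ are the normalizers under $P$ and $P_N$.

**Theorem 1.** *Let Assumptions 1–2 hold with $\theta_N>0$.*

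1. *For any working functions, $\hat\tau$ is safe. This remains true with $\mathcal P_N^+$ in place of $\mathcal P_N$.*
2. *Suppose also that Assumption 3 holds, that $\zeta_N=O(1)$ and $\sqrt N\Lambda_N\to\Lambda$, and that*
$$\|\lambda^\circ-\lambda\|\to0,\qquad \|c^\circ-c\|=o(\theta_N^{1/2}N^{-1/4}).\tag{6}$$
*Then, along any sequence of laws in $\mathcal N_N(r_N)$ with $r_N\to0$,*
$$\sqrt N(\hat\tau-\tau)\xrightarrow{d}U-\max(H,-\Lambda),$$
*and the risks converge for every loss. The limiting mean squared error is strictly below $\tilde B$. If $\zeta_N\to0$, the limit is $U-H_+$ and the mean squared error is $\tilde B-G/2$.*

Condition (6) is needed only for the gain. If it fails, even by a local amount that no test can detect, part 1 still applies. Because part 1 covers $\mathcal P_N^+$, safety also requires only an upper bound on the tilt.

## 5 Limits of Safe Borrowing

The estimator (5) discards half of $G$. The next theorem shows that this loss cannot be avoided.

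**Theorem 2.** *Let Assumptions 1–3 hold with $\sqrt N\theta_N\to\infty$, and let $\check\tau$ be any safe estimator.*

1. *Under $P_N$, $\check\tau\le\tilde\tau+o_p(N^{-1/2})$.*
2. *For every loss $\ell$ and every $r>0$,*
$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal N_N(r)}\mathcal R_\ell(\check\tau,P)\ \ge\ E\,\ell(U-H_+).$$

When $\zeta_N\to0$ and (6) holds, Theorem 1 shows that $\hat\tau$ attains this bound as $r\downarrow0$, for all losses simultaneously.

Part 1 also excludes every estimator that is asymptotically linear at $P_N$ with an influence function other than $\tilde\psi$. The difference between such an estimator and $\tilde\tau$ has a nondegenerate centered normal limit. Thus neither the semiparametric efficient estimator nor a shrinkage estimator that is asymptotically equivalent to it can be safe.

We now show that the knowledge used in Theorem 1 is necessary, even if only squared error is protected.

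**Theorem 3.** *Let Assumptions 1–3 hold, and let $\check\tau$ be safe for $\ell(x)=x^2$. Then $\check\tau=\tilde\tau+o_p(N^{-1/2})$ under $P_N$ in each of the following cases.*

- *(a) $\zeta_N\to\infty$. This includes exchangeability.*
- *(b) $\sqrt N\theta_N\to\infty$, and safety extends to all constant tilts within $\omega_N$ of $\theta_N$, where $\sqrt N\omega_N\to\infty$.*

Theorems 1–3 give the following picture.

| Accuracy of the covariate shift | Largest safe reduction in $N\times$ mean squared error |
|---|---|
| $\epsilon_N\ll\theta_N^{1/2}N^{-1/4}$ | exactly $G/2$ |
| $\epsilon_N\asymp\theta_N^{1/2}N^{-1/4}$ | positive, and at most $G/2$ |
| $\epsilon_N\gg\theta_N^{1/2}N^{-1/4}$ | zero |

For example, let $\epsilon_N=N^{-2/5}$. Controls known to be exchangeable give no safe gain. Controls with the vanishing tilt $\theta_N=N^{-1/4}$ give the gain $\mathcal V_\rho/2$.

The estimator (5) has a non-normal limit, so inference needs a separate construction. Let $z=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1/2)$, and let $\hat\sigma^2(\omega)$ be the sample variance of $\hat\psi_i+\omega h_i^\circ$. Using a shrinkage weight of the form proposed by Shan et al., define
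$$\hat\tau^{\,U}=\tilde\tau+\hat\omega(\bar h+\Lambda_N)+\frac{z\,\hat\sigma(\hat\omega)}{\sqrt N},\qquad \hat\omega=\frac{\hat\beta}{1+N^{-1/3}\{\sqrt N(\bar h+\Lambda_N)\}^4}.$$
Call a confidence limit *honest* if its asymptotic coverage is at least $1-\alpha$ uniformly over $\mathcal P_N$.

**Corollary 1.** *Under Assumptions 1–2 with $\theta_N>0$, the upper limit $\hat\tau^{\,U}$ is honest for any working functions. Suppose also that Assumption 3 and (6) hold and that $\zeta_N\to0$. Then any honest upper and lower limits $\check\tau^{\,U}$ and $\check\tau^{\,L}$ satisfy, for $t>0$,*
$$\limsup_N P_N(\check\tau^{\,U}<\tau+t/\sqrt N)\le\Phi(t/\sigma-z),$$
$$\limsup_N P_N(\check\tau^{\,L}>\tau-t/\sqrt N)\le\Phi(t/\tilde B^{1/2}-z).$$
*The first bound is attained by $\hat\tau^{\,U}$, and the second by the trial-only Wald limit.*

One end of a confidence interval therefore receives the whole gain $G$, and the other receives none. The ends are exchanged for a negative tilt. If larger outcomes are better, an honest superiority test gains power when the ECs do worse than the trial controls, and cannot gain when they do better.

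**Remark 1.** Protecting only squared error allows little more than $G/2$. Under the other conditions of Theorem 2, the bound in part 2 for squared error is then at least
$$\tilde B-G\int (f')^2/f,\qquad f=\phi+\phi*\nu .$$
Here $\phi$ is the standard normal density and $\nu$ is any finite measure on $[0,\infty)$. Take $\nu$ to be $0.42$ times Lebesgue measure on $[1.2,\infty)$, tapered far out. Numerical integration then gives $\int(f')^2/f\approx0.56$.

## 6 Numerical Studies

We evaluate the limits exactly in one example. Take $\kappa=1/3$ and $\pi=1/2$, as in the first experiment of Shan et al. (2026). Let $Y$ be binary, with $k\equiv1/3$ and $\mu_0\equiv\mu_1\equiv1/2$ at the reference law. Then $\tilde B=3$, and (4) gives $G=12/(9+\cosh\theta)$.

The table reports ratios to $\tilde B$ when $N^{-1/2}\ll\epsilon_N\ll N^{-1/4}$. The second column is the limit as $\theta_N\downarrow0$ with $\zeta_N\to0$.

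| Odds ratio $e^\theta$ | 1 | $\downarrow1$ | 2 | 4 | 9 |
|---|---|---|---|---|---|
| Semiparametric bound | 0.600 | 0.600 | 0.610 | 0.640 | 0.705 |
| Best safe mean squared error | 1.000 | 0.800 | 0.805 | 0.820 | 0.852 |

The semiparametric bound is best at exchangeability. The best safe risk is worst there.

## 7 Conclusions

**Related work.** Efficiency bounds for borrowing are known under exchangeability (Li et al., 2023), under selection bias models (Li et al., 2025), and under shared conditional functionals (Xu et al., 2026). Attaining them requires conditions on the nuisance estimates. The exponential tilt is a standard sensitivity model (Kim and Yu, 2011). Shan et al. (2026) and Karlsson et al. (2024) give pointwise dominance over a trial-only estimator.

When the external bias is unrestricted, uniform gains are impossible for a scalar effect or a test (Kopp-Schneider et al., 2020; Armstrong et al., 2025). Armstrong et al. and Yao and Yin (2026) therefore accept some loss and minimize adaptation regret. Rosenman et al. (2023) obtain Stein-type dominance for a vector of stratum effects.

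Several of our tools have precedents. Moon and Schorfheide (2009) reduce mean squared error with an assumed moment inequality. Domination under all monotone losses was studied by Hwang (1985), Brown and Hwang (1989), and Kelly (1989). Signed remainders give one-sided intervals in Zhang and Janson (2020) and Chernozhukov and Shi (2026). Rieder (2014) and Argañaraz and Escanciano (2023) treat one-sided inference over tangent cones. Random-sign mixtures underlie the lower bounds of Robins and Ritov (1997), Robins et al. (2009), and Balakrishnan et al. (2023). Jin and Syrgkanis (2024) use a related bisection of the covariate space.

**Position of this work in the literature.** The moment inequality used here follows from the tilt, and it survives a nonparametric error in the covariate shift. This gives uniform dominance for a scalar effect with no condition on the outcome models. To our knowledge, the threshold $|\theta|^{1/2}N^{-1/4}$, the optimal safe risk, and the resulting advantage of shifted over exchangeable controls are new.

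The results are asymptotic and assume bounded outcomes. The lower bounds use rough outcome laws and only an $L^2$ bound on the error of $k^\circ$. A trusted parametric or smoothness model can make exchangeable controls useful again. We have not determined the optimal constant when $\zeta_N\asymp1$.

## Appendix A. Proofs for Sections 3 and 4

Constants in $O(\cdot)$ and $\asymp$ are uniform in $x$, $y$ and $N$.

**Proof of Lemma 1.** Fix $x$ and put
$$A_1=\frac{k}{k^\circ},\qquad A_0=\frac{1-k}{1-k^\circ},\qquad r_1=E_p(b^\circ),\qquad r_0=E_q(1/b^\circ).$$
By (3), $r_1r_0\ge1$. The inequality of arithmetic and geometric means gives
$$E(w^\circ\mid x)=A_1(r_1-1)+A_0(r_0-1)\ge-(\sqrt{A_1}-\sqrt{A_0})^2\ge-(A_1-A_0)^2 .$$
The last step uses $\max(A_1,A_0)\ge1$. Now $A_1-A_0=(k-k^\circ)/\{k^\circ(1-k^\circ)\}$. Multiply by $\lambda^\circ/\theta$ and integrate. ∎

Under (1) we have $r_1=c/c^\circ=1/r_0$, so that
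$$E(w^\circ\mid x)=(A_1-A_0)(r_1-1)+A_0(r_1-1)^2/r_1.\tag{7}$$

**Proof of Proposition 1.** The slope of $b(x,\cdot)$ lies between $\theta e^{-\theta}$ and $\theta e^\theta$. Also, $\delta=\mathrm{cov}_p(Y,b)$ and $E_q\{(1/b-1)^2\}=E_p\{(b-1)^2/b\}$. Writing covariances in terms of two independent copies gives
$$|b-1|=O(\theta),\qquad\delta\asymp\theta,\qquad v\asymp\theta^2,\qquad\lambda\asymp1 .$$
Direct calculation gives
$$E(w\mid X,R,T)=0,\qquad E(w^2\mid x)=v,\qquad E(\tilde\psi w\mid x)=-\frac{\delta}{\kappa(1-\pi)}.$$
Hence $\varphi=\tilde\psi+h$ satisfies
$$E(\varphi w\mid x)=0,\qquad E(hw\mid x)=\frac{\delta}{\kappa(1-\pi)}.\tag{8}$$
This proves the identities in part 1.

The functions $(b-1)/\theta_N$ converge uniformly, with limit $y-\mu_0(x)$ if $\theta_N\to0$. Therefore $G_N\to G>0$. Since $h=0$ in the treated arm, $E(\varphi^2)\ge\eta/(\kappa\pi)^2$, so $G<\tilde B$.

For part 2, put $e=(1-\pi)k$, so that $\rho=e/\{e+(1-k)b\}$. Then $v=E_p[(b-1)^2/\{e(1-\rho)\}]$. By the Cauchy–Schwarz inequality,
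$$\delta^2=[E_p\{(b-1)(Y-\mu_0)\}]^2\le v\,E_p\{e(1-\rho)(Y-\mu_0)^2\}.$$
Divide by $v\kappa^2(1-\pi)^2$ and integrate to get $G_N\le\mathcal V_\rho$. As $\theta\to0$, both $\delta^2/v$ and the last expectation tend to $\mathrm{var}_p(Y\mid x)/\{1/e+1/(1-k)\}$.

For part 3, write $S_1(x,y)$ and $S_0(x,y)$ for the values of a score $S$ on trial controls and on ECs. The tangent space consists of the mean-zero $S$ such that $E(S\mid X,R,T)$ is free of $T$ and $S_1-S_0$ is free of $y$. For any $S$,
$$E(wS\mid x)=E_p\{(b-1)S_1\}+E_q\{(1/b-1)S_0\}=E_p\{(b-1)(S_1-S_0)\}.\tag{9}$$
So $h$ is orthogonal to the tangent space, and $\varphi$ is a gradient of $\tau$. For binary $Y$, (9) vanishes only if $S_1-S_0$ is free of $y$. By (8), $\varphi$ then lies in the tangent space, so it is the efficient influence function. ∎

**Proof of Theorem 1.** Take any sequence of laws in $\mathcal P_N^+$, and put
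$$Z_N=\sqrt N(\tilde\tau-\tau),\qquad W_N=\sqrt N(\bar h-Eh^\circ),\qquad m_N=\sqrt N(Eh^\circ+\Lambda_N).$$
Lemma 1 gives $m_N\ge0$, and
$$\sqrt N(\hat\tau-\tau)=Z_N+\hat\beta\min(W_N+m_N,0).\tag{10}$$
The second term is at most $|W_N|$ in absolute value.

The variables $\Upsilon$ and $h^\circ$ are uniformly bounded. Also, $\kappa$ is bounded away from zero, so $\mathrm{pr}(n<\kappa N/2)$ is exponentially small. Thus $Z_N$ and $W_N$ have bounded moments of every order, and convergence in law implies convergence of risks.

*Part 1.* Pass to a subsequence on which $m_N\to m\in[0,\infty]$ and the covariance matrix of $(\psi^\circ,h^\circ)$ converges. By Lindeberg's theorem, $(Z_N,W_N)$ converges to a centered normal pair $(Z',W)$. The statistics $\hat C$ and $\hat V$ converge in probability to $\mathrm{cov}(Z',W)$ and $\mathrm{var}(W)$.

If $\mathrm{var}(W)=0$ or $\mathrm{cov}(Z',W)\ge0$, the second term of (10) vanishes. Otherwise put $\beta^*=-\mathrm{cov}(Z',W)/\mathrm{var}(W)>0$, so that $\hat\beta\to\beta=\min(\beta^*,1)$. The variable $U'=Z'+\beta^*W$ is independent of $W$. The limiting errors of $\tilde\tau$ and $\hat\tau$ are
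$$U'-\beta^*W\qquad\text{and}\qquad U'-\{\beta^*W-\beta\min(W+m,0)\}.$$
They differ only when $W+m<0$. In that case,
$$\beta^*W\le\beta^*W-\beta(W+m)=(\beta^*-\beta)W-\beta m\le0 .$$
By Anderson's inequality, $a\mapsto E\,\ell(U'-a)$ is even and nondecreasing in $|a|$. Conditioning on $W$ shows that the limiting risk of $\hat\tau$ is no larger than that of $\tilde\tau$. The original sequence was arbitrary, so $\hat\tau$ is safe.

*Part 2.* Here $\sqrt N\theta_N=N\epsilon_N^2/\zeta_N\to\infty$. For laws $P\in\mathcal N_N(r_N)$, (6) gives $\|c_P-c^\circ\|=o(\theta_N^{1/2}N^{-1/4})$. By (7),
$$|Eh^\circ|=O\Big(\frac{\epsilon_N\|c_P-c^\circ\|+\|c_P-c^\circ\|^2}{\theta_N}\Big)=o(N^{-1/2}),$$
so $m_N\to\Lambda$. Next, $\|\psi^\circ-\tilde\psi\|\to0$ and
$$\|h^\circ-h\|=O\big(\|\lambda^\circ-\lambda\|+\|k^\circ-k\|+\|c^\circ-c\|/\theta_N\big)\to0 .$$
Therefore $(Z_N,W_N)\to(U-H,H)$ in law and $\hat\beta\to1$ in probability. The limit of (10) is $U-\max(H,-\Lambda)$. Its second moment is $\sigma^2+E\{\max(H,-\Lambda)^2\}$. This is below $\tilde B$, and it equals $\tilde B-G/2$ when $\Lambda=0$. ∎

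## Appendix B. Proofs for Section 5

### B.1 Mixtures of tilted laws

We first show that a law violating the tilt model can be indistinguishable from a mixture of laws that satisfy it exactly. The construction rests on the identity
$$\tfrac12\{(1+g)(1+d)+(1-g)(1-d)\}=1+dg .$$

Let $Q$ be a law with the randomized design, nonatomic $X$, $0<k_Q<1$, and equivalent $p_Q$ and $q_Q$. Given a tilt $\vartheta$, write
$$\frac{dq_Q}{dp_Q}=K(x)e^{\vartheta y}\{1+\chi(x,y)\},\qquad E_{p_Q}(\chi)=0 .$$
Thus $K=E_{q_Q}(e^{-\vartheta Y})$. Put $c_Q=E_{p_Q}(e^{\vartheta Y})$ and $M_\vartheta=Kc_Q$. For a function $d(x)>0$, define
$$g=\frac\chi d,\qquad \bar g=\frac{E_{p_Q}(e^{\vartheta Y}g)}{c_Q},\qquad \Omega=R(1-T)g+(1-R)\frac{g+d}{1+dg}.$$
Since $q_Q$ has total mass one,
$$1+d\bar g=1/M_\vartheta.\tag{11}$$

**Lemma 2.** *Suppose that $|g|\le1/4$ and $d\le1/4$. There is a finite family of laws $P_\xi$ with $dP_\xi/dQ=1+s_\xi(X)\Omega$, where $s_\xi(x)\in\{-1,1\}$, that has the following properties.*

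1. *Each $P_\xi$ has the randomized design, satisfies (1) with tilt $\vartheta$, and has $\tau(P_\xi)=\tau(Q)$.*
2. *Its normalizer is $c_Q(1+s_\xi\bar g)$. Its odds $(1-k)/k$ equal those of $Q$ multiplied by $1+s_\xi M_\vartheta(\bar g+d)$.*
3. *The average of the product laws $P_\xi^{\otimes N}$ is within $1/N$ of $Q^{\otimes N}$ in total variation.*

*Proof.* Partition the covariate space into $J=N^3$ cells of equal $Q$-probability. By Lyapunov's convexity theorem, there is a measurable $s(x)\in\{-1,1\}$ such that, on every cell $A_j$,
$$E_Q\{1_{A_j}(X)s(X)\Omega\}=0,\qquad E_Q\{1_{A_j}(X)s(X)R(1-T)gY\}=0.\tag{12}$$
For $\xi\in\{-1,1\}^J$, let $s_\xi=\xi_js$ on $A_j$. Since $|\Omega|<1$, the first equation in (12) makes $P_\xi$ a probability law.

Because $E_{p_Q}(g)=0$, the joint law of $(X,T)$ on $\{R=1\}$ is unchanged. The treated outcome law is also unchanged, and the trial-control law becomes $(1+s_\xi g)p_Q$. The second equation in (12) then gives $\tau(P_\xi)=\tau(Q)$.

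On $\{R=0\}$, the density is multiplied by $(1+s_\xi g)(1+s_\xi d)/(1+\chi)$. The new EC outcome law is therefore proportional to $e^{\vartheta y}(1+s_\xi g)p_Q$, which proves property 1. Property 2 follows from $E_{q_Q}\{(g+d)/(1+\chi)\}=M_\vartheta(\bar g+d)$.

If $X_1,\dots,X_N$ lie in distinct cells, the average over $\xi$ of $\prod_i\{1+s_\xi(X_i)\Omega_i\}$ equals one. The mixture and $Q^{\otimes N}$ thus agree on this event. Its complement has $Q^{\otimes N}$-probability at most $N^2/(2J)$. ∎

### B.2 The local experiment

Let $S=S_N$ be uniformly bounded, with $E(S)=0$ and $E(S\mid X,R,T)$ free of $T$ under $P_N$. Define $Q=Q_N$ by $dQ/dP_N=1+N^{-1/2}S$. This law has the randomized design, and
$$\tau(Q)=\tau(P_N)+N^{-1/2}E(\tilde\psi S)+O(N^{-1}),\qquad k_Q-k=O(N^{-1/2}).$$
For any $\vartheta=\theta_N+O(N^{-1/2})$, we have $\chi=O(N^{-1/2})$.

Since $|b-1|=O(\theta_N)$,
$$E_{p_Q}(b)=1+N^{-1/2}E_p\{(b-1)S_1\}+O(\theta_N/N),$$
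and the analogous expansion holds for $E_{q_Q}(1/b)$. Multiplying the two and using (9) gives
$$M_{\theta_N}=1+N^{-1/2}E(wS\mid x)+O(\theta_N/N).\tag{13}$$

Call $S$ *reachable* if, for large $N$, Lemma 2 applies to $Q_N$ with $\|\Omega\|_\infty\to0$ and with every $P_\xi$ in the model. To place $P_\xi$ in the model, it suffices that its tilt is allowed and that $\|k_{P_\xi}-k\|_\infty=o(\epsilon_N)$. The remaining conditions hold because Assumption 3 leaves slack and $dP_\xi/dP_N\to1$ uniformly.

We will use the following criterion.

**(R)** *Suppose that $\sqrt N\theta_N\to\infty$ and that $M_\vartheta-1\asymp\theta_N/\sqrt N$ is positive for an allowed tilt $\vartheta=\theta_N+O(N^{-1/2})$. Then $S$ is reachable.*

To prove it, take $d=(1-1/M_\vartheta)^{1/2}\asymp\theta_N^{1/2}N^{-1/4}$. Then $g=O\{(\sqrt N\theta_N)^{-1/2}\}\to0$. By (11), $\bar g=-d$. Hence $k_{P_\xi}=k_Q=k+o(\epsilon_N)$, which proves (R).

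Now let $\check\tau$ be safe for squared error, and put $D_N=\sqrt N\{\check\tau-\tau(P_N)\}$. This sequence is tight under $P_N$. We will use scores in the span of $\varphi$ and $h$, or of $\tilde\psi$ alone. Any subsequence has a further subsequence along which $D_N$ converges jointly with the normalized sums of these functions. Denote the limits by $D$ and, for $\varphi$, $h$ and $\tilde\psi$, by $U$, $H$ and $Z$. Under $P_N$, $Z$ is also the limit of $\sqrt N(\tilde\tau-\tau)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $Q_N$ is obtained by multiplying this joint law by the Gaussian likelihood ratio of $S$. Write $E_S$ for the resulting expectation and $t_S=\lim E(\tilde\psi S)$.

If $S$ is reachable, apply properties 1 and 3 of Lemma 2 to $\min(\ell,L)$ and let $L\to\infty$. This gives
$$E_S\,\ell(D-t_S)\le\liminf_N\max_\xi\mathcal R_\ell(\check\tau,P_\xi).\tag{14}$$
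Since $dP_\xi/dP_N\to1$ uniformly, the risk of $\tilde\tau$ under $P_\xi$ tends to $E\,\ell(Z)$, uniformly in $\xi$. Consequently, if $\check\tau$ is safe for $\ell$, then
$$E_S\,\ell(D-t_S)\le E\,\ell(Z).\tag{15}$$

### B.3 Proof of Theorem 2

Take
$$S=\frac{u\varphi}{\tilde B-G_N}+\frac{mh}{G_N},\qquad u\in\mathbb R,\quad m>0 .$$
Then $t_S=u-m$. In the limit, $U\sim\mathcal N(u,\sigma^2)$ and $H\sim\mathcal N(m,G)$ are independent, and the law of $D$ given $(U,H)$ does not depend on $(u,m)$. By (8) and (13),
$$M_{\theta_N}-1=\frac{m\,\delta(x)}{\sqrt N\,G_N\,\kappa(1-\pi)}+O(\theta_N/N).\tag{16}$$
So (R) shows that $S$ is reachable.

*Part 1.* For $s>0$, choose $u=-s\sigma^2/\tilde B$ and $m=sG/\tilde B$. Then $t_S=-s$, and the likelihood ratio is $\exp\{-sZ/\tilde B-s^2/(2\tilde B)\}$.

Suppose that $\mathrm{pr}(D>Z)>0$ under the limit of $P_N$. Then there are $z_1<z_2$ with $p_0=\mathrm{pr}(Z<z_1,D>z_2)>0$. Apply (15) to losses that increase to the indicator of $\{|x|>s+z_2\}$. For large $s$, this gives
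$$p_0\exp\Big(-\frac{sz_1}{\tilde B}-\frac{s^2}{2\tilde B}\Big)\le\mathrm{pr}_S(|D+s|>s+z_2)\le\mathrm{pr}(|Z|>s+z_2)\le\exp\Big\{-\frac{(s+z_2)^2}{2\tilde B}\Big\}.$$
It follows that $p_0\le\exp\{-s(z_2-z_1)/\tilde B\}\to0$, a contradiction. Thus $D\le Z$ almost surely for every subsequential limit, which proves part 1.

*Part 2.* Start from a subsequence that attains the limit inferior. We have $c_Q-c=O(\theta_N/\sqrt N)$ and $c_{P_\xi}=c_Q(1\mp d)$. By (16),
$$\|c_{P_\xi}-c\|_\infty^2\le Cm\theta_N/\sqrt N+O(\theta_N/N),$$
where $C$ does not depend on $(u,m)$. Fix $0<m<r/C$. For each $u$, the laws $P_\xi$ eventually belong to $\mathcal N_N(r)$. By (14), it suffices to bound $\sup_uE_S\,\ell(D-u+m)$ from below.

Give $u$ the prior $\mathcal N(0,V)$ and put $\gamma=V/(V+\sigma^2)$. The posterior law of $u-m$ is $\mathcal N(\gamma U-m,\gamma\sigma^2)$. By part 1 and absolute continuity, $D\le U-H$ under every $(u,m)$. The distance from $D$ to the posterior mean is therefore at least
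$$a_V=\{H-m-(1-\gamma)U\}_+ .$$
By Anderson's inequality, the Bayes risk is at least $E\,\ell(\gamma^{1/2}U_0-a_V)$, where $U_0\sim\mathcal N(0,\sigma^2)$ is independent of $a_V$.

Here $H-m\sim\mathcal N(0,G)$. The marginal variance of $(1-\gamma)U$ is $\sigma^4/(V+\sigma^2)$, which tends to zero as $V\to\infty$. Fatou's lemma gives the stated bound. ∎

### B.4 Proof of Theorem 3

We show that $S=s\tilde\psi/\tilde B$ is reachable for every $s\in\mathbb R$.

*Case (a).* Let $a_N=\max(N^{-1/2},\theta_N^{1/2}N^{-1/4})$, so that $a_N=o(\epsilon_N)$. Apply Lemma 2 with $\vartheta=\theta_N$ and the constant $d=(a_N\epsilon_N)^{1/2}$. Then $g=O(N^{-1/2}/d)\to0$. Since $E_{p_Q}(g)=0$ and $e^{\theta_Ny}/c_Q=1+O(\theta_N)$,
$$\bar g=O(\theta_NN^{-1/2}/d)=O(a_N^2/d)=o(d).$$
Hence $\|k_{P_\xi}-k\|_\infty=O(d)=o(\epsilon_N)$, and $S$ is reachable.

*Case (b).* By (13), $\log M_{\theta_N}=O(\theta_N/\sqrt N)$. The derivative of $\log M_\vartheta$ in $\vartheta$ is the mean of $p_Q$ tilted by $\vartheta$, minus the mean of $q_Q$ tilted by $-\vartheta$.

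Fix $L>0$. For $\vartheta\in[\theta_N,\theta_N+L/\sqrt N]$, these two laws have densities $1+O(N^{-1/2})$ relative to $q$ and $p$, respectively. The derivative is therefore $\delta(x)+O(N^{-1/2})$. For large $N$ it is at least $\delta(x)/2\asymp\theta_N$.

If $L$ is large enough, then $M_\vartheta-1\asymp\theta_N/\sqrt N$ is positive at $\vartheta=\theta_N+L/\sqrt N$. This tilt is eventually allowed, so (R) applies.

*Conclusion.* In both cases, (15) gives $E_S(D-s)^2\le\tilde B$ for every $s$, in an experiment in which $Z\sim\mathcal N(s,\tilde B)$ is sufficient. The estimator $Z$ is admissible under squared error (Blyth, 1951). By strict convexity, any estimator with no larger risk equals $Z$ almost surely; otherwise the average of the two would dominate $Z$. Thus $D=Z$ for every subsequential limit. ∎

### B.5 Proofs of Corollary 1 and Remark 1

*Corollary 1.* In the notation of (10), $m_N\ge0$ implies
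$$\sqrt N(\hat\tau^{\,U}-\tau)\ge Z_N+\hat\omega W_N+z\hat\sigma(\hat\omega).$$
Take a subsequence as in the proof of Theorem 1, with $N^{-1/12}m_N$ also converging in $[0,\infty]$.

If $\mathrm{var}(W)>0$, then $\hat\omega$ converges in probability to a constant. If $\mathrm{var}(W)=0$, the terms involving $\hat\omega$ vanish. In either case, $Z_N+\hat\omega W_N$ has a centered normal limit whose variance is consistently estimated by $\hat\sigma^2(\hat\omega)$. This variance is positive by the condition on the treated arm in Assumption 1. Honesty follows.

Under the further assumptions, $m_N\to0$ and $\hat\omega\to1$ at $P_N$. Hence $\sqrt N(\hat\tau^{\,U}-\tau)\to U+z\sigma$ in law, which gives the attainment claim. The claim for the Wald limit follows in the same way with $\hat\omega=0$.

For the upper bounds, take $S$ as in Section B.3 with $m>0$ and $u-m>t$. For large $N$, the event $\{\check\tau^{\,U}<\tau(P_N)+t/\sqrt N\}$ implies noncoverage under every $P_\xi$. By Lemma 2, its probability under $Q_N$ is at most $\alpha+o(1)$. The Neyman–Pearson lemma in the limit experiment bounds its probability under $P_N$ by
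$$\Phi\{(u^2/\sigma^2+m^2/G)^{1/2}-z\}+o(1).$$
Let $m\downarrow0$ and $u\downarrow t$. For lower limits, use $(u,m)=(-s\sigma^2/\tilde B,\,sG/\tilde B)$ and let $s\downarrow t$. ∎

*Remark 1.* Let $r(u,m)=E_S(D-u+m)^2$. By (15), $r(u,m)\le\tilde B$ for all $m>0$. Fix a small $m_0>0$, and write $|\nu|$ for the mass of $\nu$.

Give $(m-m_0)/\sqrt G$ the prior proportional to a unit mass at zero plus $\nu$. Independently, give $u$ the prior $\mathcal N(0,V)$. By the identity of Brown (1971), the Bayes risk for $u-m$ tends, as $V\to\infty$, to
$$\sigma^2+G\Big\{1-\frac{1}{1+|\nu|}\int\frac{(f')^2}f\Big\}.$$
The average of $r$ under this prior is at most $\{\sup_ur(u,m_0)+|\nu|\tilde B\}/(1+|\nu|)$. Hence $\sup_ur(u,m_0)\ge\tilde B-G\int(f')^2/f$. Conclude by (14), as in Section B.3. ∎
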